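# Rate Profiles and Code-Based Identification for Finite-State Models with More Parameters than Data

Claude

*Autonomous unpublished manuscript*

**Abstract—**A string of \(n\) symbols is fitted by the best finite-state (hidden Markov) model with \(j\) states. Parameter counting describes the fit when \(j^2=o(n)\). Here it is determined over the whole range of \(j\). Let \(\kappa\) be \(\log(n/j)/\log j\), truncated to \([0,1]\). For every stationary ergodic source with entropy rate \(H\), the maximized log-likelihood per symbol is almost surely \(-\kappa H+o(1)\) as \(j,n\to\infty\). The main step is a sharp form of Ziv's inequality, valid for every string and every number of states, which a single universal code attains and the Lempel–Ziv code does not. The same constant gives the minimax coding rate and prediction loss for \(j\)-state sources of given entropy, and the optimal error exponent for identifying a model class against such sources. The optimal identification rule is code-based. The corresponding likelihood law is also proved for probabilistic context-free grammars.

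**Index Terms—**Finite-state sources, maximum likelihood codes, rate profile, Ziv's inequality, identification.

## I. INTRODUCTION

Suppose that \(n\) symbols from a stationary ergodic source, with finite alphabet \(A\) and entropy rate \(H\), are to be described by a model with \(j\) hidden states. Kieffer [1] showed that membership in a fixed class of such models can be decided by comparing the maximum likelihood code for the class with a universal code. Two facts underlie the method: maximum likelihood does not beat the entropy, and a universal code does as well as any finite-state model.

Both facts concern a fixed number of states. A \(j\)-state model has about \(j^2|A|\) parameters, which exceeds the number of observations once \(j\) passes \(\sqrt n\). At \(j=n\) the model can reproduce the observations exactly. We determine what happens in between. The answers depend on the single quantity

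\[
\kappa(j,n)=\begin{cases}1,& j\le \sqrt n,\\[2pt] \dfrac{\log (n/j)}{\log j},&\sqrt n<j<n,\\[6pt] 0,& j\ge n.\end{cases}\tag{1.1}
\]

The next two subsections describe the problems and the earlier work.

### A. Rate Profile Problems

Kieffer calls the function that assigns to each ergodic source the asymptotic rate of a code the *rate profile* of that code. He computed it for the maximum likelihood code of a fixed finite-state class [1, Proposition 3]. We ask for the profile when \(j=n^\gamma\). Let \(\Lambda_j(x)\) be minus the logarithm of the largest probability that a \(j\)-state model gives to \(x\).

Two methods are known for bounding \(\Lambda_j\) from below. The first counts parameters, through types or mixtures [1]–[3]. In the form given by Han, Jiang and Wu [4, Proposition 3], it bounds the advantage of maximum likelihood over a universal code by \(O(j^2\log(n/j^2))\) when \(n\) is at least a constant times \(j^2\). It gives no information for \(\gamma>1/2\).

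The second is Ziv's inequality [5]–[7]. With the dependence on \(j\) made explicit, its proof gives

\[
\Lambda_j(x)\ge(1-\gamma)\,L_{\rm LZ}(x)-o(n),\tag{1.2}
\]

where \(L_{\rm LZ}\) is the Lempel–Ziv codeword length. For \(1/2<\gamma<1\), this places \(\Lambda_j/n\) somewhere between \((1-\gamma)H\) and \(H\). A related trade-off between states and fit has been studied for nondeterministic automata [8].

We show that the limit in this range is \((1-\gamma)H/\gamma\), for every ergodic source (Theorem 2). This follows from two inequalities for individual strings (Theorem 1). The first replaces the factor \(1-\gamma\) in (1.2) by the best possible factor \(\kappa\), using a different code.

### B. Identification Problems

The identification theorem of [1] and the general criterion of Ryabko [9] guarantee that a source outside the class is eventually rejected. They do not say how the necessary sample size depends on the source. The error exponents of Ziv and Merhav [7] and of Gassiat and Boucheron [10] concern sources with a fixed number of states. For the related problem of prediction over a fixed alphabet, [4] determines the minimax risk up to constant factors when \(n\ge j^{C}\), for a sufficiently large constant \(C\).

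We treat \(n=j^{1+\beta}\) for every \(\beta>0\), with exact constants. For \(\beta\le1\), the best rate that can be guaranteed on \(j\)-state sources of entropy rate at most \(h\) is \(\min\{\log|A|,h/\beta\}\), both in coding and in prediction (Theorem 3). In identification, the optimal exponent falls below Kieffer's divergence-rate distance by \(h/\beta-h\), until it reaches zero (Theorem 4).

Section II states the results. Section III shows how to replace an arbitrary model by one with a short description. Section IV constructs the models that make the bounds tight. Section V proves the theorems, and the Appendix contains two auxiliary lemmas.

## II. STATEMENT OF PRINCIPAL RESULTS

### A. Generic Notations

The alphabet \(A\) is fixed, and \(|A|\ge2\). We write \(\log\) for the binary logarithm, \(I_j=\{1,\dots,j\}\), \(x_s^t=(x_s,\dots,x_t)\), and \(X^n=X_1^n\). For \(n\ge4\), put \(\epsilon_n=\log\log n/\log n\).

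If \(\mu\) is a probability measure on \(A^\infty\), then \(\mu_n\) is its marginal on \(A^n\), and \(\mu(x)\) is the probability that the output begins with \(x\). "Ergodic" means stationary and ergodic. The entropy of \(\mu_n\) is \(H(\mu_n)\), and the entropy rate is \(H(\mu)\).

Several statements concern a sequence \(j=j_n\) such that

\[
\frac{\log j_n}{\log n}\to\gamma\in(0,1).\tag{2.1}
\]

In that setting, \(\kappa\) without arguments denotes \(\lim\kappa(j_n,n)=\min\{1,(1-\gamma)/\gamma\}\).

### B. Finite-State Model Classes

We use the models of [1]. A \(j\)-state transition function \(p\) gives, for each \(s\in I_j\), a distribution \(p(u,y|s)\) of the next state \(u\) and output symbol \(y\). Together with any distribution of the first pair \((S_1,X_1)\), it defines a measure on \(A^\infty\). Let \(M^j\) be the class of all these measures. A *constrained finite-state model class* is obtained by restricting \(p\) to a nonempty closed set.

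For a class \(M\), put \(\tau_M(x)=\sup_{\nu\in M}\nu(x)\) and \(\Lambda_M(x)=-\log\tau_M(x)\). When \(M=M^j\) we write \(\tau_j\) and \(\Lambda_j\). Let \(P_p(w|s)\) be the probability that \(w\) is emitted next from state \(s\). For \(x\in A^n\),

\[
\tau_j(x)=\max_{p,s}P_p(x_2^n|s).\tag{2.2}
\]

The quantity \(\Lambda_j(x)\) lies in \([0,n\log|A|]\), is nonincreasing in \(j\), and vanishes for \(j\ge n\).

### C. Codes

A code \(\phi\) is a map to binary strings that is prefix-free on each \(A^n\). Its codeword lengths are \(L[\phi(x)]\). A *maximum likelihood code* \(\phi_j\) for \(M^j\) satisfies

\[
L[\phi_j(x)]=\Lambda_j(x)+\log \Sigma_j(n)+O(1),\qquad \Sigma_j(n)=\sum_{x\in A^n}\tau_j(x).
\]

We need three known facts.

**Fact 1** [11]: Let \(\mu\) be ergodic, and let \(Q_n\) be sub-probability measures on \(A^n\). Then \(\liminf -n^{-1}\log Q_n(X^n)\ge H(\mu)\) a.s.

Indeed, \(\Pr[Q_n(X^n)\ge n^2\mu(X^n)]\le n^{-2}\), so the Borel–Cantelli lemma and the Shannon–McMillan–Breiman theorem apply.

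**Fact 2:** Let \(\mu\) be ergodic and \(\delta>0\). There is an \(i\) such that \(\limsup n^{-1}\Lambda_i(X^n)\le H(\mu)+\delta\) a.s.

This is the ergodic theorem applied to a Markov approximation of \(\mu\) of sufficiently high order.

**Fact 3** [1, Lemmas A.2 and A.5]: For a constrained finite-state class \(M\), the sum \(\sum_{x\in A^n}\tau_M(x)\) is bounded by a polynomial in \(n\), and \(\tau_M(vw)\le\tau_M(v)\tau_M(w)\) for all strings \(v,w\).

### D. Two Inequalities for Individual Strings

Section III defines an explicit probability measure \(Q\) on \(A^\infty\), which depends on neither \(j\) nor \(n\). Let \(\psi\) be a code with \(L[\psi(x)]=\lceil-\log Q(x)\rceil\).

**Theorem 1:** There is a constant \(C\), depending only on \(|A|\), such that the following hold for all \(n\ge4\) and all \(x\in A^n\). For every \(j\),

\[
\Lambda_j(x)\ge\kappa(j,n)\,L[\psi(x)]-Cn\epsilon_n.\tag{2.3}
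\]

For all \(i\le j\le n\),

\[
\log(j/i)\,\Lambda_j(x)\le\log(n/j)\,\Lambda_i(x)+Cn\log\log n.\tag{2.4}
\]

**Discussion:** By (2.4), a large model can shrink the description given by a small model by roughly the factor \(\kappa\). By (2.3), it cannot shrink the description given by \(\psi\) any further than that.

The Lempel–Ziv code cannot replace \(\psi\). Lemma A.2 gives sources with \(j_n\) states and entropy rate tending to \((1-\gamma)\log|A|\) that it does not compress at all. On those sources, Theorem 3 shows that the expected rate of \(\psi\) is at most \(\max\{\gamma,1-\gamma\}\log|A|+o(1)\). We do not claim that \(\psi\) can be computed efficiently.

### E. The Rate Profile of Maximum Likelihood Codes

**Theorem 2:** Let \(X\) have an ergodic distribution \(\mu\). With probability one, as \(\min(j,n)\to\infty\),

\[
n^{-1}\Lambda_j(X^n)=\kappa(j,n)H(\mu)+o(1).\tag{2.5}
\]

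Moreover, uniformly in \(j\),

\[
n^{-1}\log \Sigma_j(n)=(1-\kappa(j,n))\log|A|+O(\epsilon_n).\tag{2.6}
\]

Consequently, with probability one, as \(\min(j,n)\to\infty\),

\[
n^{-1}L[\phi_j(X^n)]=\kappa(j,n)H(\mu)+(1-\kappa(j,n))\log|A|+o(1).\tag{2.7}
\]

**Discussion:** Fact 1 and (2.5) show that no code satisfies (2.3) with an asymptotically larger factor.

By (2.7), for \(j_n\to\infty\) the codes \(\phi_{j_n}\) are universal exactly when \(j_n\le n^{1/2+o(1)}\). This allows the ratio of parameters to observations to exceed every power of \(\log n\).

Formula (2.7) also shows that the order minimizing \(L[\phi_j(X^n)]\) is almost surely at most \(n^{1/2+o(1)}\), provided the source is not uniform i.i.d. The excluded source is the one for which Csiszár and Shields [12] found the analogous Markov order estimator to be inconsistent.

### F. Coding and Prediction

Let \(\mathcal E(j,h)\) be the set of ergodic members of \(M^j\) with entropy rate at most \(h\). A predictor is a conditional distribution \(\hat P(\cdot|x)\) on \(A\).

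**Theorem 3:** Assume (2.1), and let \(h>0\). Then both

\[
\inf_\phi\ \sup_{\nu\in\mathcal E(j_n,h)}n^{-1}E_\nu L[\phi(X^n)]
\quad\text{and}\quad
\inf_{\hat P}\ \sup_{\nu\in\mathcal E(j_n,h)}E_\nu[-\log\hat P(X_{n+1}|X^n)]
\]

converge to \(\min\{\log|A|,\ h/\kappa\}\). The limit is attained by \(\psi\) and by a predictor derived from \(Q\). Neither depends on \(h\) or \(j_n\).

**Discussion:** This is the worst-case learning curve of a \(j\)-state source, with no mixing assumption. For \(h<\log|A|\), nothing better than \(\log|A|\) can be guaranteed until \(n\) reaches \(j^{1+h/\log|A|}\). The loss then decreases as \(h\log j/\log(n/j)\), and it reaches \(h\) at \(n=j^{2}\). These thresholds are exact up to factors \(j^{o(1)}\).

### G. Code-Based Identification

Fix a constrained finite-state class \(M\), and assume (2.1). Call a sequence of ergodic measures \(\nu^{(n)}\in M^{j_n}\) an *\((h,R)\)-alternative* if, for each \(\delta>0\),

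\[
\nu^{(n)}\bigl\{x\in A^n:\ -\log\nu^{(n)}(x)\le n(h+\delta),\ \ \Lambda_M(x)\ge n(R-\delta)\bigr\}\to1 .
\]

For example, let \(\nu\) be a fixed ergodic finite-state source whose divergence-rate distance \(\Delta\) from the class is finite. By [1, Propositions 1 and 3], it is an alternative with \(h=H(\nu)\) and \(R=h+\Delta\).

As in [7], we require the probability of a false rejection to be exponentially small.

**Theorem 4:** Let \(h,R,\lambda>0\).

a) Consider the rule that rejects \(M\) when \(\Lambda_M(X^n)-L[\psi(X^n)]>\lambda n\). Under every member of \(M\), it rejects with probability at most \(2^{-\lambda n}\). If \(\lambda<R-h/\kappa\), then under every \((h,R)\)-alternative it rejects with probability tending to one.

b) Suppose that \(R=H(\mu)\) for some ergodic \(\mu\in M\), and that \(\lambda>R-h/\kappa\). For any rejection regions \(E_n\subset A^n\) with \(\mu(E_n)\le2^{-\lambda n}\), there is an \((h,R)\)-alternative with \(\nu^{(n)}(E_n)\to0\).

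**Discussion:** In the setting of b), the code-based rule has the optimal exponent among all rules. For \(h<R\), a positive exponent becomes possible at the sample size \(n=j^{1+h/R+o(1)}\). Inequality (1.2) guarantees one only from \(n=j^{1+h/(R-h)+o(1)}\). Part b) says nothing about rules whose false rejection probability decays more slowly than exponentially.

### H. Grammar Models

A grammar with \(j\) variables consists of a start variable and, for each \(s\in I_j\), a distribution \(p(\cdot|s)\) on the rule set \(\mathcal R=I_j^2\cup A\). Thus a variable is replaced by two variables or by one letter. Let \(\Lambda^G_j(x)\) be minus the logarithm of the largest probability with which such a grammar derives \(x\).

**Theorem 5:** Assume (2.1). For every ergodic \(\mu\),

\[
n^{-1}\Lambda^G_{j_n}(X^n)\to\min\Bigl\{1,\frac{1-\gamma}{2\gamma}\Bigr\}H(\mu)\quad\text{a.s.}
\]

## III. REDUCTION TO LISTED MODELS

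### A. Listed Models and the Measure \(Q\)

A *listed model* of type \((j,D,k)\) is specified by an initial pair in \(I_j\times A\) and, for each state \(s\), a list of \(D\) pairs from \(I_j\times A\). Repetitions are allowed. If \(\hat p(\cdot,\cdot|s)\) is the empirical distribution of the list for \(s\), the transition function of the model is

\[
\tilde p(u,y|s)=\Bigl(1-\frac1k\Bigr)\hat p(u,y|s)+\frac1{kj|A|}.\tag{3.1}
\]

There are \((j|A|)^{jD+1}\) specifications of each type.

To define \(Q\), choose \(j,D,k\) independently, each taking the value \(m\ge1\) with probability \(1/(m(m+1))\). Choose a specification of that type uniformly, and run the model. The type \((1,1,1)\) contributes the uniform i.i.d. measure with weight \(1/8\), so

\[
-\log Q(x)\le n\log|A|+3,\qquad x\in A^n.\tag{3.2}
\]

### B. A Property of Listed Models

Replacing a distribution by a small sample from it is a familiar device; see Lipton and Young [13] and Kearns, Mansour and Ng [14]. Here we need relative accuracy, and sampling can fail when a rare successor state carries much of the likelihood. The point of the next proof is that such a state is valuable enough to pay for a blind jump to it, once likelihoods are raised to a suitable power.

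**Proposition 1:** Let \(n,k\ge2\) and \(0<\theta\le1\). Put \(K=(kj|A|)^\theta\), and suppose \(D\ge2k^2K\ln(nj)\). For each \(x\in A^n\) there is a listed model \(\xi\) of type \((j,D,k)\) such that

\[
\xi(x)^\theta\ge(1-1/k)^{2n}\,\tau_j(x).
\]

**Proof:** Write \(\zeta=1-1/k\) and \(r=1/\theta\). Let \((p,s_1)\) attain the maximum in (2.2), and put \(b_t(s)=P_p(x_{t+1}^n|s)\). Then \(b_n\equiv1\) and

\[
b_t(s)=\sum_u p(u,x_{t+1}|s)\,b_{t+1}(u),\qquad 1\le t<n.
\]

Call a pair \((t,s)\) with \(t<n\) and \(b_t(s)>0\) *light* if \(\max_u b_{t+1}(u)\le Kb_t(s)\), and *heavy* otherwise.

For each \(s\), draw the list entries \((u_{s,d},y_{s,d})\), \(d\in I_D\), independently from \(p(\cdot,\cdot|s)\). Put

\[
Y_d(t,s)=\mathbf 1\{y_{s,d}=x_{t+1}\}\,b_{t+1}(u_{s,d}).
\]

For a light pair, the variables \(Y_d(t,s)/(Kb_t(s))\) are independent, lie in \([0,1]\), and have mean \(1/K\). By the multiplicative Chernoff bound, the inequality

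\[
\frac1D\sum_dY_d(t,s)\ge\zeta\, b_t(s)\tag{3.3}
\]

fails with probability at most \(\exp(-D/(2k^2K))\le1/(nj)\). There are fewer than \(nj\) light pairs. We can therefore fix lists for which (3.3) holds at all of them.

Let \(\xi\) have these lists and the initial pair \((s_1,x_1)\). Put \(\tilde b_t(s)=P_{\tilde p}(x_{t+1}^n|s)\). We show by backward induction that

\[
\tilde b_t(s)\ge c_t\,b_t(s)^r,\qquad c_t=\zeta^{(r+1)(n-t)}.\tag{3.4}
\]

This is clear if \(t=n\) or \(b_t(s)=0\).

At a light pair, keep only the first term of (3.1). The induction hypothesis, convexity of \(z\mapsto z^r\), and (3.3) give

\[
\tilde b_t(s)\ge\zeta c_{t+1}\frac1D\sum_dY_d(t,s)^r\ge\zeta c_{t+1}\bigl(\zeta b_t(s)\bigr)^r=c_t\,b_t(s)^r.
\]

At a heavy pair, choose \(u\) with \(b_{t+1}(u)>Kb_t(s)\), and keep only the second term of (3.1). Since \(K^r=kj|A|\),

\[
\tilde b_t(s)\ge\frac{\tilde b_{t+1}(u)}{kj|A|}\ge\frac{c_{t+1}K^r\,b_t(s)^r}{kj|A|}\ge c_t\,b_t(s)^r.
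\]

This proves (3.4). Taking \((t,s)=(1,s_1)\) gives \(\xi(x)^\theta\ge\zeta^{(1+\theta)(n-1)}\tau_j(x)\), which implies the claim. ∎

## IV. CONSTRUCTION OF MODELS WITH MANY STATES

### A. A Model Fitted to One String

We first cut the string into phrases of about equal information content, in the manner of Tunstall [15].

**Lemma 1:** Let \(x\in A^n\), let \(i,\ell\) be positive integers, and let \(N>1\). Then \(x\) can be cut into

\[
c\le\frac{\Lambda_i(x)}{\log N}+\frac n\ell+2
\]

phrases of length at most \(\ell\), in such a way that the distinct words occurring as phrases have total length at most \(\ell^2iN|A|\).

**Proof:** Let \(p\) attain the maximum in (2.2) for \(i\) states, and put \(f(w)=\max_sP_p(w|s)\). Then \(f\le1\), \(f(vw)\le f(v)f(w)\), and \(\sum_{w\in A^m}f(w)\le i\) for every \(m\).

Let \(x_1\) be the first phrase. Extend each later phrase \(w\) until \(f(w)\le1/N\), or its length is \(\ell\), or the string ends. If \(c_0\) phrases end for the first reason, then \(\tau_i(x)\le N^{-c_0}\). At most \(n/\ell\) phrases end for the second reason, and one for the third. This bounds \(c\).

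Deleting the last letter of any phrase leaves a possibly empty word with \(f>1/N\). There are at most \(iN\) such words of each length. Hence there are at most \(\ell iN|A|\) distinct phrases. ∎

**Proposition 2:** In the setting of Lemma 1, let \(B\) be a positive integer, and suppose \(j\ge\ell^2iN|A|+n/B\). Then

\[
\Lambda_j(x)\le\Bigl(\frac{\Lambda_i(x)}{\log N}+\frac n\ell+2\Bigr)\log B .
\]

**Proof:** If a word \(w\) occurs \(c_w\) times as a phrase, divide its occurrences into \(\lceil c_w/B\rceil\) groups of size at most \(B\). Let \(w_g\) be the word of group \(g\). Take as states the pairs \((g,m)\) with \(1\le m\le|w_g|\). Their number is at most

\[
\sum_w|w|\,(1+c_w/B)\le\ell^2iN|A|+n/B\le j .
\]

On entering \((g,m)\), the chain emits the \(m\)th letter of \(w_g\). If \(m<|w_g|\), it then moves to \((g,m+1)\). Otherwise it picks a phrase of \(g\) uniformly at random and moves to \((g',1)\), where \(g'\) is the group of the phrase that follows it in \(x\). The first phrase is regarded as following the last.

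Start the chain at the group of the first phrase. It emits \(x\) if it makes \(c-1\) prescribed choices, each of probability at least \(1/B\). ∎

### B. A Family of Sources That Is Hard to Learn

The next construction gives sources of entropy rate at most about \(\kappa\rho\) whose average still has entropy \(\rho\) per symbol at length \(n\).

**Proposition 3:** Assume (2.1), and put \(N=\lfloor j_n/\log^2n\rfloor\). Suppose that \(W=W_n\) is a set of \(N\) words of a common length \(\ell=\ell_n\), where \(\ell^{-1}\log N\to\rho>0\). For large \(n\) there is a finite family \(\{\nu_\sigma\}\) of ergodic members of \(M^{j_n}\), whose outputs are shifts of concatenations of words of \(W\), with the following properties.

1) Uniformly in \(\sigma\), we have \(H(\nu_\sigma)\le\kappa\rho+o(1)\) and, for each \(\delta>0\),
\[
\nu_\sigma\{x\in A^n:-\log\nu_\sigma(x)>n(\kappa\rho+\delta)\}\to0 .
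\]

2) Let \(\bar\nu\) be the average of the family. For \(t=n\) and \(t=2n\), both \(H(\bar\nu_t)\) and the logarithm of the size of the support of \(\bar\nu_t\) equal \(t(\rho+o(1))\).

**Proof:** Note that \(\ell=\Theta(\log n)\). Put \(D=\lceil n/N\rceil=n^{1-\gamma+o(1)}\), and let \(\sigma=(\sigma_1,\dots,\sigma_D)\) range over all \(D\)-tuples of permutations of \(W\).

Let \(U_1,U_2,\dots\) be independent. Each equals \(0\) with probability \(1/\ell\) and is otherwise uniform on \(I_D\). Let \(V_1\) be uniform on \(W\). If \(U_i\ne0\), put \(V_{i+1}=\sigma_{U_i}(V_i)\). If \(U_i=0\), draw \(V_{i+1}\) afresh, uniformly from \(W\). The chain \((V_i)\) has a positive, doubly stochastic transition matrix.

Let \(\nu_\sigma\) be the law of the concatenation \(V_1V_2\cdots\) with its first \(T\) letters deleted, where \(T\) is independent and uniform on \(\{0,\dots,\ell-1\}\). This is a function of a stationary irreducible chain with \(N\ell\le j_n\) states.

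*Property 1.* For any \(t\), the string \(X^t\) is determined by \(T\) and \(V_1,\dots,V_m\), where \(m=\lceil t/\ell\rceil+1\). Every transition of \((V_i)\) has probability at least \(1/(\ell N)\). A transition made with \(U_i\neq0\) also has probability at least \(1/(2D)\). If \(Z\) is the number of zeros among \(U_1,\dots,U_{m-1}\), it follows that

\[
-\log\nu_\sigma(X^t)\le(Z+1)\log(\ell N)+m\log\min\{2D,\ell N\}.
\]

Here \(EZ\le m/\ell\), \(\log(\ell N)=O(\ell)\), and \(\ell^{-1}\log\min\{2D,\ell N\}\to\kappa\rho\). Taking expectations, dividing by \(t\), and letting \(t\to\infty\) bounds the entropy rate. Taking \(t=n\) and applying Markov's inequality to \(Z\) gives the second assertion.

*Property 2.* The support has at most \(\ell N^{\lceil t/\ell\rceil+1}\) elements, so it suffices to bound the entropy from below. Let \(\sigma\) be uniformly random, and fix \(i\le2n/\ell\). Call step \(i\) *bad* if \(U_i\ne0\) and at least one of the following holds:

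- \((V_s,U_s)=(V_i,U_i)\) for some \(s<i\);
- \(U_s=U_i\) for more than \(N/2\) indices \(s<i\).

If one of \(U_s,\dots,U_{i-1}\) is zero, then \(V_i\) is a bijective image of a fresh uniform word that is independent of \(V_s\). Hence

\[
\Pr[V_s=V_i]\le1/N+(1-1/\ell)^{i-s}.
\]

The variable \(U_i\) is independent of the past and takes each nonzero value with probability at most \(1/D\). The first kind of bad event therefore has probability at most \(i/(ND)+\ell/D\). By Markov's inequality, the second has probability at most \(2i/(ND)\). Since \(ND\ge n\), the total is at most \(6/\ell+\ell/D=o(1)\).

Given \((V^i,U^i)\), the tuple \(\sigma\) is uniform among those consistent with the transitions made so far. If step \(i\) is not bad, \(V_{i+1}\) is thus conditionally uniform on at least \(N/2\) words. Therefore, uniformly in \(i\),

\[
H(V_{i+1}|V^i)\ge H(V_{i+1}|V^i,U^i)\ge(1-o(1))\log N .
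\]

Given \(T\), the string \(X^t\) determines \(V_2,\dots,V_{\lfloor t/\ell\rfloor}\). The chain rule now gives \(H(\bar\nu_t)\ge t(\rho-o(1))\). ∎

## V. PROOFS OF PRINCIPAL RESULTS

**Proof of Theorem 1:** By enlarging \(C\), we may assume that \(n\) is large.

*Proof of (2.3).* Put \(k=\lceil\log n\rceil\). If \(jk^5\ge n\), then \(\kappa(j,n)=O(\epsilon_n)\), and (2.3) follows from (3.2). Otherwise let

\[
\theta=\min\Bigl\{1,\ \frac{\log(n/(jk^5))}{\log(kj|A|)}\Bigr\}.
\]

Then \(K=(kj|A|)^\theta\le n/(jk^5)\). The integer \(D=\lceil2k^2K\ln(nj)\rceil\) is at most \(4k^3K\), so \(jD\le4n/k^2\). Each listed model of type \((j,D,k)\) therefore has weight at least \(2^{-O(n/\log n)}\) in \(Q\). Also \(-2n\log(1-1/k)\le4n/k\). Proposition 1 yields

\[
\theta\,L[\psi(x)]\le\Lambda_j(x)+O(n/\log n).\tag{5.1}
\]

In view of (3.2), it remains to check that \(\kappa(j,n)-\theta\le O(\epsilon_n)\). This is clear if \(\theta=1\). If \(\theta<1\), then \(j^2k^6|A|>n\), so \(\log j\ge\frac13\log n\). The definition of \(\theta\) gives

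\[
\kappa(j,n)-\theta\le\frac{\log(n/j)-\theta\log j}{\log j}\le\frac{6\log k+\log|A|}{\log j}=O(\epsilon_n).
\]

*Proof of (2.4).* Put \(\ell=\lceil\log^2n\rceil\), \(B=\lceil2n/j\rceil\), and \(N=j/(2\ell^2i|A|)\). Then

\[
\log(j/i)=\log N+O(\log\log n),\qquad \log B\le\log(n/j)+2 .
\]

If \(N\le1\), then (2.4) follows from \(\Lambda_j(x)\le n\log|A|\). If \(N>1\), Proposition 2 applies. Multiplying its conclusion by \(\log N\), which is at most \(\log n\), gives

\[
\Lambda_j(x)\log N\le\Lambda_i(x)\log B+O(n).
\]

Since \(\Lambda_i(x)\) and \(\Lambda_j(x)\) are \(O(n)\), this implies (2.4). ∎

**Proof of Theorem 2:** For all \(j\ge i\) and \(x\in A^n\),

\[
\Lambda_j(x)\le\kappa(j,n)\Lambda_i(x)+O\Bigl(n\,\frac{\log\log n+\log i}{\log n}\Bigr).\tag{5.2}
\]

For \(j\le\sqrt n\) this follows from monotonicity, and for \(j\ge n\) the left side is zero. In the remaining range, add \(\Lambda_j(x)\log i\) to both sides of (2.4) and divide by \(\log j\ge\frac12\log n\).

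The upper bound in (2.5) follows from (5.2) and Fact 2, applied along a sequence \(\delta\to0\). The lower bound follows from (2.3) and Fact 1.

Write \(\kappa'=\kappa(j,n)\). Taking \(i=1\) in (5.2) gives \(\tau_j(x)\ge|A|^{-\kappa' n}2^{-O(n\epsilon_n)}\) for every \(x\). Summing over \(x\) gives the lower bound in (2.6). By (2.3) and concavity,

\[
\Sigma_j(n)\le2^{Cn\epsilon_n}\sum_{x\in A^n}Q(x)^{\kappa'}\le2^{Cn\epsilon_n}|A|^{(1-\kappa')n},
\]

which is the upper bound. Adding (2.5) and (2.6) gives (2.7). ∎

**Proof of Theorem 3:** *Upper bounds.* Let \(\nu\in\mathcal E(j,h)\). The strings \(X^m\) and \(X_{m+1}^{m+n}\) are conditionally independent given \(S_m\), so their mutual information is at most \(\log j\). Letting \(m\to\infty\) gives \(H(\nu_n)\le nh+\log j\). Since \(\Lambda_j(x)\le-\log\nu(x)\), inequalities (2.3) and (3.2) show that, uniformly in \(\nu\),

\[
n^{-1}E_\nu L[\psi(X^n)]\le\min\{\log|A|,h/\kappa\}+o(1).
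\]

For prediction we use the averaging device of [4]. Put \(Q(y|w)=Q(wy)/Q(w)\), and define

\[
\hat P(y|x^n)=\frac1n\sum_{t=0}^{n-1}Q(y|x_{n-t+1}^n).
\]

By Jensen's inequality and stationarity, the expected loss of \(\hat P\) is at most \(n^{-1}E_\nu[-\log Q(X^n)]\).

*Lower bounds.* We average over a family of sources, as in [16]. Fix \(0<\rho<\min\{\log|A|,h/\kappa\}\). In Proposition 3, take \(\ell=\lceil\rho^{-1}\log N\rceil\), and let \(W\) consist of any \(N\) words of that length. For large \(n\), all the \(\nu_\sigma\) lie in \(\mathcal E(j_n,h)\).

Under \(\bar\nu\), every code has expected length at least \(H(\bar\nu_n)=n(\rho+o(1))\). Since \(\bar\nu\) is stationary, every predictor has expected loss at least

\[
H(\bar\nu_{n+1})-H(\bar\nu_n)\ge\frac{H(\bar\nu_{2n})-H(\bar\nu_n)}n=\rho+o(1).
\]

The worst case over \(\sigma\) is at least the average. Let \(\rho\) increase to \(\min\{\log|A|,h/\kappa\}\). ∎

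**Proof of Theorem 4:** a) If \(\mu\in M\) and \(x\) is rejected, then \(\mu(x)\le\tau_M(x)\le2^{-\lambda n}Q(x)\). Summing over \(x\) gives the first assertion.

Under an \((h,R)\)-alternative, (2.3) shows that with probability tending to one,

\[
\Lambda_M(X^n)-L[\psi(X^n)]\ge n\Bigl(R-\delta-\frac{h+\delta}\kappa-o(1)\Bigr).
\]

For small \(\delta\) and large \(n\), the right side exceeds \(\lambda n\).

b) Put \(r=\max\{0,R-\lambda\}\). The hypotheses allow us to choose \(\rho\) with \(r<\rho<\min\{R,h/\kappa\}\). Take \(d\) and \(G_\ell\) from Lemma A.1. With \(N\) as in Proposition 3, let \(\ell\) be the least multiple of \(d\) that is at least \(\rho^{-1}\log N\). Since \(\rho<R\), we have \(|G_\ell|\ge N\) for large \(n\). Apply Proposition 3 with \(W\subset G_\ell\).

By Lemma A.1, uniformly over \(x\) in the support of \(\bar\nu_n\),

\[
\mu(x)\ge2^{-n(R+o(1))},\qquad\Lambda_M(x)\ge n(R-o(1)).\tag{5.3}
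\]

Hence \(E_n\) contains at most \(2^{n(r+o(1))}\) points of this support. Put \(\alpha_n=\bar\nu(E_n)\). Conditioning on whether \(X^n\in E_n\) and using property 2 gives

\[
n(\rho-o(1))\le H(\bar\nu_n)\le1+\alpha_n\,n(r+o(1))+(1-\alpha_n)\,n(\rho+o(1)).
\]

Since \(r<\rho\), we conclude that \(\alpha_n\to0\). Choose \(\nu^{(n)}=\nu_\sigma\) with \(\nu_\sigma(E_n)\le\alpha_n\). By property 1, the inequality \(\kappa\rho<h\), and (5.3), this sequence is an \((h,R)\)-alternative. ∎

**Proof of Theorem 5:** *Lower bound.* Fix \(0<\theta<\min\{1,(1-\gamma)/(2\gamma)\}\). Put

\[
k=\lceil\log n\rceil,\quad\zeta=1-\tfrac1k,\quad J=k|\mathcal R|,\quad K=8k^3J^\theta,\quad D=\lceil2k^2K\ln(2n^2j)\rceil .
\]

A *listed grammar* has a start variable and a list of \(D\) rules for each variable. Its rule probabilities are \(\zeta\hat p+1/J\), where \(\hat p\) is the empirical distribution of the list. Since \(jD=n^{\gamma+2\gamma\theta+o(1)}\) and \(\gamma+2\gamma\theta<1\), there are \(2^{o(n)}\) listed grammars.

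Fix \(x\in A^n\) and an optimal grammar \(p\) with start variable \(s_0\). For an interval \(v\subset I_n\), let \(b(v,s)\) be the probability that \(s\) derives the substring of \(x\) on \(v\). Let \(a(v,z)\) be the probability of deriving that substring when the first rule applied is \(z\). Then

\[
b(v,s)=\sum_zp(z|s)\,a(v,z).
\]

Let \(z_v\) maximize \(a(v,\cdot)\). There are at most \(n^2j\) pairs \((v,s)\), so the sampling argument for (3.3) gives lists such that

\[
\sum_z\hat p(z|s)\,a(v,z)\ge\zeta\, b(v,s)\quad\text{whenever }a(v,z_v)\le Kb(v,s).\tag{5.4}
\]

Let \(\xi\) be the listed grammar with these lists and start variable \(s_0\).

Each rule-applying node of a derivation tree covers an interval. A *marked tree* is a derivation tree in which some of these nodes are marked, and a marked node covering \(v\) uses the rule \(z_v\). Its weight is the product of \(\hat p\) over the unmarked nodes.

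Let \(\hat b(v,s)\) be the total weight of the marked trees that derive the substring on \(v\) from \(s\), with an extra factor \(1/K\) for each mark. We claim that \(\hat b(v,s)\ge\zeta^{2|v|-1}b(v,s)\). Applying the induction hypothesis to the subtrees of the root gives

\[
\hat b(v,s)\ge\zeta^{2|v|-2}\Bigl[\sum_z\hat p(z|s)\,a(v,z)+\frac{a(v,z_v)}K\Bigr].
\]

Either (5.4) applies or the last term exceeds \(b(v,s)\), so the claim follows. Let \(Z_m\) be the total weight of the marked trees that derive \(x\) from \(s_0\) and have \(m\) marks. We have shown that

\[
2^{-\Lambda^G_j(x)}\le\zeta^{-2n}\sum_mK^{-m}Z_m.\tag{5.5}
\]

We bound \(Z_m\) in two ways. Expanding the product of \(\zeta\hat p+1/J\) over the \(2n-1\) nodes of each tree gives

\[
Z_m\le\zeta^{-2n}J^m\,\xi(x).\tag{5.6}
\]

Next, any two marked intervals are nested or disjoint. They can be specified by inserting \(2m\) brackets among \(n\) letters, so the number of possible families is at most

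\[
4^m\binom{n+2m}{2m}\le\zeta^{-n}(4k^2)^m.
\]

A family determines the sequence of marked rules in a leftmost derivation. Consider the random leftmost derivation that at each step uses \(\hat p\) with probability \(\zeta\), and otherwise marks the node and uses the next rule of this sequence, aborting if none is left. It produces each marked tree having the given family with probability at least \(\zeta^{2n}k^{-m}\) times the weight of the tree. These probabilities sum to at most one. Hence

\[
Z_m\le\zeta^{-3n}(4k^3)^m.\tag{5.7}
\]

Multiplying the \(\theta\)th power of (5.6) by the \((1-\theta)\)th power of (5.7) gives \(Z_m\le\zeta^{-3n}(K/2)^m\xi(x)^\theta\). By (5.5),

\[
2^{-\Lambda^G_j(x)}\le2\zeta^{-5n}\xi(x)^\theta\le2^{o(n)}Q_n(x)^\theta,
\]

where \(Q_n\) is the average of all the listed grammars, restricted to \(A^n\). Fact 1 gives \(\liminf n^{-1}\Lambda_j^G(X^n)\ge\theta H(\mu)\) a.s. Let \(\theta\) increase to its upper limit.

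*Upper bound.* Fix \(i\). For a word \(w\), let \([w]\) be a variable that derives \(w\) with probability one. It can be built from at most \(|w|\) variables in addition to the variables \([y]\), \(y\in A\).

First, an \(i\)-state transition function can be simulated by giving the rule \(s\to[y]\,u\) probability \((1-1/n)p(u,y|s)\), and the rule \(s\to y\) probability \(n^{-1}\sum_up(u,y|s)\). With one more variable to produce \(x_1\), this gives \(\Lambda^G_j(x)\le\Lambda_i(x)+O(\log n)\) for large \(n\).

Second, apply Lemma 1 with \(\ell=\lceil\log^2n\rceil\) and \(N=j/\log^5n\), and put \(B=\lceil n\log n/j\rceil\). Pair off consecutive phrases, leaving a final word \(w_*\) that consists of one or two phrases. Group the first members of the pairs as in Proposition 2.

For a group \(g\), introduce variables \((g,m)\), \(1\le m\le|w_g|+1\). For \(m\le|w_g|\), use the deterministic rule \((g,m)\to[y]\,(g,m+1)\), where \(y\) is the \(m\)th letter of \(w_g\). The last variable of \(g\) picks a member of \(g\) uniformly and is replaced by \([w]\,(g',1)\). Here \(w\) is the second phrase of the chosen pair, and \(g'\) is the group of the next pair. For the last pair, \([w_*]\) takes the place of \((g',1)\).

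This grammar has \(O(\ell^2iN|A|+n/B+\ell)=o(j)\) variables. Started at the first group, it derives \(x\) with probability at least \(B^{-c/2}\). Hence

\[
\Lambda^G_j(x)\le\frac{1-\gamma}{2\gamma}\,\Lambda_i(x)+o(n).
\]

The two bounds and Fact 2 complete the proof. ∎

## APPENDIX

**Lemma A.1:** Let \(M\) be a constrained finite-state class, and let \(\mu\in M\) be ergodic with \(H(\mu)=R>0\). There are a positive integer \(d\) and sets \(G_\ell\subset A^\ell\), for large multiples \(\ell\) of \(d\), such that \(|G_\ell|\ge2^{\ell(R-o(1))}\) and the following holds. As \(\ell\to\infty\) and \(n/\ell\to\infty\), uniformly over all substrings \(x\in A^n\) of concatenations of words of \(G_\ell\),

\[
2^{-n(R+o(1))}\le\mu(x)\le\tau_M(x)\le2^{-n(R-o(1))}.
\]

**Proof:** Let \(p\) be a transition function for \(\mu\), and let \(\pi_t\) be the law of \(S_t\). By stationarity, \(\mu=\sum_s\pi_t(s)P_p(\cdot|s)\) for every \(t\). The same is then true for the Cesàro limit \(\pi\) of the \(\pi_t\), which is stationary for the state chain.

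Fix \(s\) with \(\pi(s)>0\). This state is recurrent. If \(d\) is its period, the probability of being at \(s\) again after \(\ell\) steps is at least some \(c>0\) for all large multiples \(\ell\) of \(d\). Let \(g(w)\) be the probability of emitting \(w\) from \(s\) and ending at \(s\). Then \(\pi(s)g(w)\le\mu(w)\), \(g(w)\le\tau_M(w)\), and \(\sum_{w\in A^\ell}g(w)\ge c\).

By Fact 3, the mean of \(\tau_M(X^\ell)/\mu(X^\ell)\) is polynomially bounded. Markov's inequality and the Shannon–McMillan theorem therefore give numbers \(\eta_\ell\to0\) such that, with \(\mu\)-probability tending to one, \(w=X^\ell\) satisfies

\[
2^{-\ell(R+\eta_\ell)}\le\mu(w)\le\tau_M(w)\le2^{-\ell(R-\eta_\ell)}.
\]

Let \(G_\ell\) consist of the words that satisfy these inequalities and also \(g(w)\ge c\mu(w)/4\). The excluded words have total \(g\)-mass at most \(c/4+o(1)\). So \(G_\ell\) has \(g\)-mass at least \(c/2\) for large \(\ell\), and \(|G_\ell|\ge(c/2)2^{\ell(R-\eta_\ell)}\).

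The string \(x\) lies inside a concatenation of at most \(n/\ell+2\) words of \(G_\ell\). By stationarity,

\[
\mu(x)\ge\pi(s)\bigl[(c/4)2^{-\ell(R+\eta_\ell)}\bigr]^{n/\ell+2}.
\]

It also contains at least \(n/\ell-2\) whole words, so Fact 3 gives \(\tau_M(x)\le2^{-(n-2\ell)(R-\eta_\ell)}\). ∎

**Lemma A.2:** Assume (2.1). There are ergodic \(\nu^{(n)}\in M^{j_n}\) with \(H(\nu^{(n)})\to(1-\gamma)\log|A|\) such that, for each \(\delta\in(0,1)\), the Lempel–Ziv code of [5] satisfies

\[
\nu^{(n)}\{x\in A^n:L_{\rm LZ}(x)\ge(1-\delta)n\log|A|\}\to1 .
\]

**Proof:** Put \(\ell=\lceil\log n/\log|A|\rceil\), and let \(g\) be the largest integer with \(\ell|A|^{g+1}\le j_n\). Then \(g/\ell\to\gamma\). Let \(T\) be uniform modulo \(\ell\). Call time \(t\) *slow* if \(t+T\) has the form \(\lfloor m\ell/g\rfloor\) for an integer \(m\), and *fast* otherwise. This depends only on \(t+T\) modulo \(\ell\). Any \(v\) consecutive times include at most \(vg/\ell+1\) slow ones.

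Given \(T\), let the outputs along the \(\ell\) residue classes be independent stationary processes with uniform marginals. A fast class is i.i.d. A slow class redraws its symbol uniformly with probability \(1/\ell\) at each step, and otherwise repeats it. The phase, the current symbol, and the latest symbol of each slow class form a stationary irreducible chain with at most \(j_n\) states. The entropy rate is \((1-g/\ell)\log|A|+o(1)\).

Put \(v=\ell+\lceil\delta\ell\rceil\), condition on \(T\), and compare the windows of length \(v\) that start at times \(t<t'\). Each fast symbol in the second window is independent of all earlier symbols. Thus the windows agree with probability at most \(n^{-(1-\gamma)+o(1)}\).

Now suppose \(t'-t\ge\ell^4\), and condition also on the output up to the end of the first window. The first \(\ell\) symbols of the second window are then independent. Each takes any given value with probability at most \(1/|A|+(1-1/\ell)^{\ell^2}\), so they all match with probability at most \(2/n\). Including the fast symbols among the last \(v-\ell\) positions, the windows agree with probability at most \(n^{-1-(1-\gamma)\delta+o(1)}\).

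Let \(Y\) be the number of windows in \(X^n\) that agree with an earlier window. The two estimates give \(EY=o(n)\). A Lempel–Ziv phrase without its last letter has occurred earlier, so a phrase of length \(m>v\) contains at least \(m-v\) such windows. The number \(c\) of phrases therefore satisfies \(n\le cv+Y\). Since the codeword length is \((1+o(1))c\log c\), it is at least \((1-o(1))\,n\log|A|/(1+\delta)\) with probability tending to one. ∎

## REFERENCES

[1] J. C. Kieffer, "Strongly consistent code-based identification and order estimation for constrained finite-state model classes," *IEEE Trans. Inform. Theory*, vol. 39, pp. 893–902, 1993.

[2] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, pp. 175–186, 1987.

[3] C.-C. Liu and P. Narayan, "Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1167–1180, 1994.

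[4] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[5] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory*, vol. 24, pp. 530–536, 1978.

[6] E. Plotnik, M. J. Weinberger, and J. Ziv, "Upper bounds on the probability of sequences emitted by finite-state sources and on the redundancy of the Lempel–Ziv algorithm," *IEEE Trans. Inform. Theory*, vol. 38, pp. 66–72, 1992.

[7] J. Ziv and N. Merhav, "Estimating the number of states of a finite-state source," *IEEE Trans. Inform. Theory*, vol. 38, pp. 61–65, 1992.

[8] B. Kjos-Hanssen, "Kolmogorov structure functions for automatic complexity," *Theoret. Comput. Sci.*, vol. 607, pp. 435–445, 2015.

[9] D. Ryabko, "A criterion for hypothesis testing for stationary processes," arXiv:0905.4937, 2009.

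[10] E. Gassiat and S. Boucheron, "Optimal error exponents in hidden Markov models order estimation," *IEEE Trans. Inform. Theory*, vol. 49, pp. 964–980, 2003.

[11] A. R. Barron, "Logically smooth density estimation," Ph.D. dissertation, Stanford Univ., 1985.

[12] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, pp. 1601–1619, 2000.

[13] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," in *Proc. 26th ACM Symp. Theory of Computing*, 1994, pp. 734–740.

[14] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, pp. 193–208, 2002.

[15] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Inst. Technol., 1967.

[16] L. D. Davisson, "Universal noiseless coding," *IEEE Trans. Inform. Theory*, vol. 19, pp. 783–795, 1973.
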